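\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lip}{\mathbf{Lip}}
\newcommand{\LL}[1]{\mathbf{L}^{#1}}
\newcommand{\Ck}[1]{\mathbf{C}^{#1}}
\newcommand{\Cc}{\mathbf{C}_{\mathbf c}^{\infty}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
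\newcommand{\Ha}{\textup{\textbf{($\alpha$)}}}
\newcommand{\HF}{\textup{\textbf{(F)}}}
\newcommand{\HG}{\textup{\textbf{(G)}}}
\newcommand{\HI}{\textup{\textbf{(I$^+$)}}}

\begin{document}

\title{\textbf{Monotonicity and a One-Sided Isaacs Condition\\ for an ODE-PDE Vaccination Game}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the vaccination game of Garavello, Rossi and Sylla, two players steer the opinions of a population during an epidemic. We ask whether moving opinions towards vaccination can make the epidemic worse. For every Lipschitz force of infection, monotone or not, we prove that it increases neither the peak, nor the cumulative number of cases, nor the discounted prevalence. The continuous running costs of the prevalence that vanish at zero and never increase are exactly the nonnegative star-shaped ones.

We deduce that the game has a value under a one-sided Isaacs condition, which involves only nonnegative measures and is strictly weaker than the usual one. For a strictly increasing vaccination rate, this condition is also necessary for the value to exist at all initial data in two cases: at every discount rate, if the force of infection is unbounded and eventually nondecreasing, and at large discount rates, if it is bounded with a power-law tail.
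\end{abstract}

\section{Introduction}

We study the zero-sum differential game introduced by Garavello, Rossi and Sylla~\cite{GRS}, whose state solves
\begin{equation}\label{eq:system}
\left\{
\begin{array}{ll}
\partial_t S+\partial_\xi\bigl(g(\xi,u_1,u_2)S\bigr)=-\bigl(f(\xi)+\alpha(I)\bigr)S, & t>0,\ \xi\in(0,1),\\[4pt]
\displaystyle \dot I=-\beta I+\alpha(I)\int_0^1S(t,\xi)\dd\xi, & t>0.
\end{array}\right.
\end{equation}
The susceptible population $S$ is structured by an opinion $\xi$, and an individual with opinion $\xi$ gets vaccinated at the rate $f(\xi)$, with $f$ nondecreasing. The prevalence is $I$, the force of infection is $\alpha(I)$ and the removal rate is $\beta$. A government chooses $u_1$ to minimize a discounted cost, made of the prevalence and of terms depending only on the controls. An anti-vaccination movement chooses $u_2$ to maximize it.

This interpretation presupposes an answer to the following question: \emph{does a shift of opinions towards $\xi=1$ always reduce the burden of the epidemic?} The equations do not make it evident. An individual who escapes infection today can feed the epidemic later, and for this reason a reduction of contacts can increase the final size even in the classical SIR model~\cite{BL,CP}. Moreover, the functions $\alpha$ proposed in~\cite{GRS} include non-monotone ones, which describe a population that protects itself when the prevalence is high~\cite{CS}. Lowering the prevalence may then raise the force of infection. In network models, protective behaviour is known to destroy monotonicity~\cite{Gut}.

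Our first result is that the answer is yes for every Lipschitz $\alpha\ge0$ with $\alpha(0)=0$. The two prevalences are in general not ordered at equal times, but they are ordered at equal numbers of removed individuals. This controls the peak, the cumulative number of cases, and the integral of $\Phi(I)$ whenever the cost per patient $\Phi(I)/I$ is nonnegative and nondecreasing. No other continuous $\Phi$ with $\Phi(0)=0$ has this property for all $\alpha$.

The answer has a consequence for the existence of the value, which is left open in~\cite{GRS} even under the Isaacs condition. Here that condition requires a saddle point in a family of static games indexed by the signed measures on $[0,1]$. We prove that the nonnegative measures suffice. In particular, the game has a value whenever persuasion has diminishing returns, that is, $g$ is concave in $u_1$ and convex in $u_2$. The Isaacs condition can fail for such fluxes.

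We then prove a converse, for $f$ strictly increasing. If $\alpha$ is unbounded and eventually nondecreasing, for instance linear, the game has a value at all initial data \emph{if and only if} the one-sided condition holds. In this statement the dynamics and the cost are fixed. For the bounded functions $\alpha$ listed in~\cite{GRS}, we obtain the same equivalence when the value is required to exist for all discount rates.

The closest comparison results we know of concern mass-action incidence. Penn and Donnelly~\cite{PD} prove that the total number of infections decreases with the vaccination effort in multi-group SIR models. Almeida, Ducasse and Paparelli~\cite{ADP} prove that a given stock is best used at once in an age-structured model, and stress in their Remark~1.2 that the proof depends on the particular form of the equations. These works allow several infected classes, while we have a single one and a general $\alpha$. Park, Jang and Kim~\cite{PJK} treat state-dependent rates, with incidence increasing in $I$, for the eradication time. For that cost, delaying vaccination can be advantageous~\cite{BBSG}. Using the removed population as independent variable goes back to Kermack and McKendrick~\cite{KM}.

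Under the Isaacs condition, the existence of the value is classical in finite dimension~\cite{ES,KS}. For infinite-dimensional states see~\cite{KSS}, and for transported masses see~\cite{Ave,BCM,CQ}. It is folklore that the Hamiltonians need only agree on the generalized gradients of the value, and our comparison theorem is what supplies the relevant sign. To exploit it we use the control with a guide of Krasovskii and Subbotin~\cite{KS}, with a one-sided distance, and the discrete games of Fleming~\cite{Fle}.

Section~\ref{sec:framework} fixes the notation and states the results. They are proved in Section~\ref{sec:proofs}.

\section{General framework}\label{sec:framework}

We write $\R^+=[0,\infty)$ and $x_+=\max\{x,0\}$. The constants $\beta,\kappa,\theta,M_1,M_2$ are positive.

\subsection{Basic definitions and assumptions}

Set $\cA=[0,M_1]\times[0,M_2]$, $\cU_i=\LL\infty((0,\infty);[0,M_i])$ and $\cU=\cU_1\times\cU_2$. The standing assumptions are those of~\cite{GRS}.
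\begin{description}
\item[\Ha] $\alpha\in\Lip(\R^+;\R^+)$ and $\alpha(0)=0$.
\item[\HF] $f\in\Lip([0,1];[0,1])$ is nondecreasing, $f(0)=0$ and $f(1)=1$.
\item[\HG] $g\in\Ck0([0,1]\times\cA;\R)$ is of class $\Ck2$ in $\xi$, vanishes for $\xi\in\{0,1\}$, and $|\partial_\xi g|\le\gamma$ for some $\gamma>0$.
\end{description}
In particular $|g|\le\gamma$. Initial data $(S_o,I_o)$ always belong to $\LL2((0,1);\R^+)\times\R^+$.

For $u\in\cU$, let $X_u$ be the flow defined by $\partial_tX_u=g(X_u,u(t))$ and $X_u(0,y)=y$. By~\cite[Theorem~2.3 and Remark~2.3]{GRS}, system~\eqref{eq:system} has a unique global solution, and
\begin{equation}\label{eq:char}
S(t,X_u(t,y))\,\partial_yX_u(t,y)=S_o(y)\exp\Bigl(-\int_0^t\bigl[f(X_u(s,y))+\alpha(I(s))\bigr]\dd s\Bigr).
\end{equation}
This is the only result of~\cite{GRS} that we use.

\begin{definition}
The \emph{profile} of $S_o$ under $u\in\cU$ is
\begin{equation}\label{eq:profile}
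m_u(t)=\int_0^1S_o(y)\exp\Bigl(-\int_0^tf(X_u(s,y))\dd s\Bigr)\dd y .
\end{equation}
It belongs to the set $\cM$ of nonnegative nonincreasing functions in $\Ck1(\R^+)$.
\end{definition}

Thus $m_u(t)$ is the population that would be unvaccinated at time $t$ in the absence of the disease. Put $E(t)=\exp(-\int_0^t\alpha(I))$. By~\eqref{eq:char}, $\int_0^1S(t,\xi)\dd\xi=m_u(t)E(t)$. Hence $(I,E)$ solves, with $m=m_u$,
\begin{equation}\label{eq:reduced}
\dot I=-\beta I+\alpha(I)\,m(t)\,E,\qquad \dot E=-\alpha(I)E,\qquad I(0)=I_o,\quad E(0)=1 .
\end{equation}
For any data $(m,I_o)\in\cM\times\R^+$, problem~\eqref{eq:reduced} has a unique global solution, which satisfies
\begin{equation}\label{eq:bounds}
0<E\le1,\qquad 0\le I(t)-I_o\e^{-\beta t}\le m(0)\bigl(1-E(t)\bigr).
\end{equation}
By the Gronwall Lemma, on bounded time intervals it depends Lipschitz continuously on $(I_o,m,\alpha)$ for the local uniform norms, as long as $I_o$, $m(0)$ and $\Lip(\alpha)$ stay bounded. We denote the removed population and the discounted prevalence by
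\[
R(t)=\beta\int_0^tI(s)\dd s,\qquad \cJ(m,I_o)=\int_0^\infty\e^{-\theta t}I(t)\dd t .
\]
Integrating by parts twice,
\begin{equation}\label{eq:J}
(\beta+\theta)\cJ(m,I_o)=I_o+\int_0^\infty\e^{-\theta t}\alpha(I)\,mE\dd t
=I_o+m(0)+\int_0^\infty\e^{-\theta t}(\dot m-\theta m)E\dd t .
\end{equation}
The cost functional of~\cite{GRS} is
\[
\cF(S_o,I_o,u)=\kappa\,\cJ(m_u,I_o)+\int_0^\infty\e^{-\theta t}\ell_o(u(t))\dd t,
\qquad
\ell_o(a)=\kappa a_1-a_2-\int_0^1g(\xi,a)\dd\xi ,
\]
where $a=(a_1,a_2)\in\cA$. We write $\cF(u)$ when the initial datum is fixed.

\begin{definition}
A map from $\cU_2$ to $\cU_1$, or from $\cU_1$ to $\cU_2$, is \emph{non-anticipating} if, for all $t>0$, controls that agree a.e.\ on $[0,t]$ have images that agree a.e.\ on $[0,t]$. The two sets of such maps are denoted by $\Gamma$ and $\Delta$, respectively. The lower and upper values are
\[
V(S_o,I_o)=\inf_{\cS_1\in\Gamma}\sup_{u_2\in\cU_2}\cF(\cS_1(u_2),u_2),\qquad
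U(S_o,I_o)=\sup_{\cS_2\in\Delta}\inf_{u_1\in\cU_1}\cF(u_1,\cS_2(u_1)).
\]
The game \emph{has a value} if $U=V$ at every initial datum.
\end{definition}

To a finite signed measure $\mu$ on $[0,1]$ we associate a static game on $\cA$ and its duality gap:
\[
L_\mu(a)=\ell_o(a)-\int_{[0,1]}g(\xi,a)\dd\mu(\xi),\qquad
\cG(\mu)=\min_{a_1}\max_{a_2}L_\mu-\max_{a_2}\min_{a_1}L_\mu\ \ge0 .
\]
The family $\{g(\cdot,a)\}_{a\in\cA}$ is compact in $\Ck0([0,1])$, so $\cG$ is sequentially weakly$^*$ continuous. The \emph{one-sided Isaacs condition} is the following.
\begin{description}
\item[\HI] $\cG(\mu)=0$ for every finite nonnegative measure $\mu$ on $[0,1]$.
\end{description}
It does not involve $\alpha$, $f$, $\beta$ or $\theta$.

\begin{remark}
The part of the pre-Hamiltonian of~\cite{GRS} that depends on the controls is $\langle\partial_\xi(gS),p\rangle_{\LL2}-\ell_o$. For a smooth costate $p$ it equals $-L_\mu$, with $\dd\mu=-Sp'\dd\xi$. The two Hamiltonians of~\cite{GRS} then differ by $\cG(\mu)$. By density, the usual Isaacs condition says that $\cG$ vanishes on all \emph{signed} measures.
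\end{remark}

\subsection{Analytical Results}

We call $\Phi\in\Ck0(\R^+;\R)$ \emph{star-shaped} if $\Phi(0)=0$ and $\Phi(x)/x$ is nonnegative and nondecreasing on $(0,\infty)$. Every convex nondecreasing $\Phi$ with $\Phi(0)=0$ is star-shaped. So is the death rate in a model where the fatality ratio rises, in any continuous way, with the load on hospitals.

\begin{theorem}\label{th:comparison}
Assume \Ha. Let $T>0$, let $m,\bar m\in\cM$ satisfy $m\le\bar m$ on $[0,T]$, and let $0\le I_o\le\bar I_o$. Denote by $(I,E)$ and $(\bar I,\bar E)$ the solutions to~\eqref{eq:reduced} with data $(m,I_o)$ and $(\bar m,\bar I_o)$.
\begin{enumerate}[label=(\roman*)]
\item If $I_o>0$, then for each $t\in[0,T]$ there is a unique $\tau(t)\in[0,t]$ with $\bar R(\tau(t))=R(t)$, and
\[
I(t)\le\bar I(\tau(t)).
\]
\item We have $R\le\bar R$ and $I+R\le\bar I+\bar R$ on $[0,T]$, and $\max_{[0,T]}I\le\max_{[0,T]}\bar I$. For every star-shaped $\Phi$ and every nonincreasing $\chi:[0,T]\to\R^+$,
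\begin{equation}\label{eq:burden}
\int_0^T\chi(t)\,\Phi(I(t))\dd t\le\int_0^T\chi(t)\,\Phi(\bar I(t))\dd t .
\end{equation}
\end{enumerate}
\end{theorem}

The theorem requires an order between the profiles only, and none between the aggregate vaccination rates $-\dot m/m$. This matters for~\eqref{eq:system}, where a successful campaign may leave behind a more reluctant population. The question of the Introduction is answered as follows.

\begin{corollary}\label{cor:opinions}
Assume \Ha-\HF-\HG. Let $(S_o,I_o)$ and $(\bar S_o,\bar I_o)$ be initial data with
\[
I_o\le\bar I_o,\qquad \int_0^xS_o\dd\xi\le\int_0^x\bar S_o\dd\xi\quad\text{for all }x\in[0,1].
\]
If $u,\bar u\in\cU$ satisfy $g(\cdot,u(t))\ge g(\cdot,\bar u(t))$ for a.e.\ $t$, then the corresponding solutions to~\eqref{eq:system} satisfy the conclusions of Theorem~\ref{th:comparison} for every $T$. Moreover $V(S_o,I_o)\le V(\bar S_o,\bar I_o)$ and $U(S_o,I_o)\le U(\bar S_o,\bar I_o)$.
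\end{corollary}

Both the order between profiles and the class of costs in Theorem~\ref{th:comparison} are optimal.

\begin{theorem}\label{th:sharp}
\begin{enumerate}[label=(\roman*)]
\item Let $m,\bar m\in\cM$. If $\cJ(m,I_o)\le\cJ(\bar m,I_o)$ for all $I_o>0$ and all $\alpha$ satisfying \Ha, then $m\le\bar m$.
\item Assume \HF-\HG, fix $u\in\cU$, and let $\Phi\in\Ck0(\R^+;\R)$ with $\Phi(0)=0$. Suppose that, for all $\alpha$ satisfying \Ha, all $I_o,T>0$ and all $S_o\le\bar S_o$, the solutions to~\eqref{eq:system} with data $(S_o,I_o)$ and $(\bar S_o,I_o)$ satisfy~\eqref{eq:burden} with $\chi\equiv1$. Then $\Phi$ is star-shaped.
\end{enumerate}
\end{theorem}

We turn to the game.

\begin{theorem}\label{th:value}
Assume \Ha-\HF-\HG{} and \HI. Then the game has a value. Moreover, for every initial datum and every $\eps>0$, each player has an $\eps$-optimal strategy that is constant on the intervals of a finite partition of $\R^+$, the constant depending only on the opponent's control before the interval.
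\end{theorem}

\begin{proposition}\label{prop:example}
If $g$ satisfies \HG{} and is concave in $u_1$ and convex in $u_2$, then \HI{} holds. For $M_1=M_2=1$, the flux
\begin{equation}\label{eq:example}
g(\xi,u_1,u_2)=\xi(1-\xi)\Bigl(\xi-\frac12+\frac{u_1-u_2}{1+\xi+u_1+u_2}\Bigr)
\end{equation}
is of this type, and it violates the usual Isaacs condition for every $\kappa$.
\end{proposition}

The flux~\eqref{eq:example} has the bistable drift proposed in~\cite{GRS}, with a saturating response to the two campaigns. Next comes the converse of Theorem~\ref{th:value}.

\begin{theorem}\label{th:necessity}
Assume \Ha-\HF-\HG, with $f$ strictly increasing, and suppose that \HI{} fails. Then there are $S_o\in\Cc((0,1);\R^+)$ and $I_o>0$ with $V(S_o,I_o)<U(S_o,I_o)$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\alpha$ is unbounded and nondecreasing on some half-line, and $\theta>0$ is arbitrary;
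\item $I^\rho\alpha(I)$ has a finite positive limit as $I\to\infty$ for some $\rho\ge0$, and $\theta$ is large enough.
\end{enumerate}
\end{theorem}

The forces of infection listed in~\cite{GRS} that satisfy \Ha{} are $\bar\alpha I$ and the Holling functions $\bar\alpha I^p/(1+\bar\beta I^q)$ with $1\le p\le q+1$. The linear one and those with $p>q$ fall under~(a). The others fall under~(b), with $\rho=q-p$. Theorems~\ref{th:value} and~\ref{th:necessity} therefore give the following.

\begin{corollary}\label{cor:iff}
Assume \Ha-\HF-\HG, with $f$ strictly increasing. If $\alpha$ is linear, or a Holling function with $p>q$, the game has a value if and only if \HI{} holds. If $\alpha$ is a Holling function with $p\le q$, the game has a value for every $\theta>0$ if and only if \HI{} holds.
\end{corollary}

\begin{remark}
Fix $g$ and $\kappa$. If the game has a value for one choice of $(\alpha,f,\beta,\theta)$ with $\alpha$ linear and nonzero and $f$ strictly increasing, then it has a value for all admissible choices. We do not know whether \HI{} is necessary at each fixed $\theta$ in case~(b).
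\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{The comparison principle}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:comparison}}]
If $I_o=0$, then $I\equiv0$ and (ii) is obvious. Let $I_o>0$. Then $I,\bar I>0$, so $\bar R$ is strictly increasing and $\tau(t)$ is unique if it exists. The cumulative numbers of cases $z=I+R$ and $\bar z=\bar I+\bar R$ satisfy
\begin{equation}\label{eq:z}
\dot z=\alpha(I)\,mE=-m\dot E\ge0,\qquad \dot{\bar z}=\alpha(\bar I)\,\bar m\bar E=-\bar m\dot{\bar E}\ge0 .
\end{equation}

\textbf{Step 1: The strict case.} Assume in addition that $I_o<\bar I_o$, that $m>0$, and that $\alpha>0$ on $(0,\infty)$. Let $\tau$ be the maximal solution to
\begin{equation}\label{eq:tau}
\dot\tau=I(t)/\bar I(\tau),\qquad\tau(0)=0 .
\end{equation}
Then $\bar R\circ\tau=R$. Set $\zeta=\bar z\circ\tau$ and
\[
d=\bar I\circ\tau-I=\zeta-z .
\]
We have $d(0)>0$. As long as $d>0$, we have $0<\dot\tau<1$, so $\tau$ does not blow up and $\tau(t)\le t$. It suffices to show that $d$ has no first zero $t_*\in(0,T]$.

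Suppose that it has one. On $[0,t_*]$ we have $\bar m(\tau(t))\ge\bar m(t)\ge m(t)$ and $\dot\zeta\ge0$. By~\eqref{eq:z},
\[
\frac{\mathrm d}{\mathrm dt}\bigl(\bar E\circ\tau-E\bigr)=-\frac{\dot\zeta}{\bar m\circ\tau}+\frac{\dot z}{m}\ge-\frac{\dot d}{m}.
\]
We integrate by parts, using $d(t_*)=0$ and the fact that $1/m$ is nondecreasing:
\[
\bar E(\tau(t_*))-E(t_*)\ge\frac{d(0)}{m(0)}+\int_0^{t_*}d\,\Bigl(\frac1m\Bigr)'\dd t>0 .
\]
At $t_*$ we have $\bar I(\tau(t_*))=I(t_*)$, so the two forces of infection coincide and $\dot\tau(t_*)=1$. Therefore
\[
\dot d(t_*)=\alpha(I(t_*))\bigl[\bar m(\tau(t_*))\,\bar E(\tau(t_*))-m(t_*)E(t_*)\bigr]>0,
\]
which is impossible at a first zero.

\textbf{Step 2: The general case.} Apply Step~1 with force of infection $\alpha(I)+\eps I$ and data $(m+\eps,I_o)$, $(\bar m+\eps,\bar I_o+\eps)$. As $\eps\to0$ the solutions converge uniformly on $[0,T]$. For fixed $t$, any limit point of $\tau_\eps(t)\in[0,t]$ has the properties required in~(i). Finally, $\tau=\bar R^{-1}\circ R$ is of class $\Ck1$ and solves~\eqref{eq:tau}.

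\textbf{Step 3: Proof of (ii).} The first three inequalities follow from~(i), since $\bar R$ and $\bar z$ are nondecreasing. If $\Phi$ is star-shaped, (i) and~\eqref{eq:tau} give
\[
\Phi(I(t))\le\frac{\Phi(\bar I(\tau(t)))}{\bar I(\tau(t))}\,I(t)=\Phi(\bar I(\tau(t)))\,\dot\tau(t).
\]
Also $\chi(t)\le\chi(\tau(t))$. Hence the left side of~\eqref{eq:burden} is at most $\int_0^{\tau(T)}\chi\,\Phi(\bar I)\dd s$, and $\tau(T)\le T$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:opinions}}]
Comparison for scalar ODEs gives $X_u\ge X_{\bar u}$. Fix $t$. By \HF, the positive function $\psi(y)=\exp(-\int_0^tf(X_{\bar u}(s,y))\dd s)$ is nonincreasing, so its superlevel sets are intervals starting at $0$. Using \HF{} again, the two profiles satisfy
\[
m(t)\le\int_0^1S_o\psi\dd y\le\int_0^1\bar S_o\psi\dd y=\bar m(t),
\]
and Theorem~\ref{th:comparison} applies. For $\bar u=u$, $\Phi(x)=x$, $\chi(t)=\e^{-\theta t}$ and $T\to\infty$, it yields $\cF(S_o,I_o,u)\le\cF(\bar S_o,\bar I_o,u)$ for all $u\in\cU$. The inequalities for $V$ and $U$ follow.
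\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sharp}}]
\textbf{Item (i).} Let $\lambda\in\Cc((0,\infty);\R^+)$. Define $\alpha(I)=\lambda(\beta^{-1}\log(I_o/I))$ for $0<I<I_o$, and $\alpha=0$ elsewhere. This is a fixed Lipschitz function of $I/I_o$. By~\eqref{eq:bounds}, for both profiles $\alpha(I(t))\to\lambda(t)$ uniformly as $I_o\to\infty$. Then~\eqref{eq:J} gives
\[
\int_0^\infty\e^{-\theta t}\,(\bar m-m)\,\lambda(t)\exp\Bigl(-\int_0^t\lambda\Bigr)\dd t\ge0 .
\]
If $m>\bar m$ on an open interval, any $\lambda\not\equiv0$ supported there contradicts this.

\textbf{Item (ii), Step 1: Choice of the data.} Fix $0<x<y$ and $n>0$, and put $\bar n=n+y-x$ and $I_o=x$. Take $S_o=nj\mathbf 1_{(0,1/j)}$ and $\bar S_o=\bar nj\mathbf 1_{(0,1/j)}$. Since $X_u(t,\xi)\le\xi\e^{\gamma t}$ and $f(0)=0$, the profiles converge locally uniformly to the constants $n$ and $\bar n$ as $j\to\infty$. So the assumed inequality holds for the solutions to~\eqref{eq:reduced} with data $(n,x)$ and $(\bar n,x)$. We use it with
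\[
\alpha(I)=\frac\beta nI+k\,h(I),\qquad h(I)=\operatorname{dist}\bigl(I,\{0,x\}\cup[y,\infty)\bigr),\qquad k\to\infty .
\]
Put $N=nE$, $P=I+N$, and likewise $\bar N=\bar n\bar E$, $\bar P=\bar I+\bar N$. Both solutions satisfy
\begin{equation}\label{eq:IP}
\dot I=\beta I\Bigl(\frac Nn-1\Bigr)+k\,h(I)N,\qquad\dot P=-\beta I,
\end{equation}
with $P(0)=n+x$ and $\bar P(0)=n+y$. As $N\le n$, we have $\dot I\le kn|I-x|$, whence $I\le x$. If $\bar I>y$, then $\bar N<n$ and $\dot{\bar I}<0$, whence $\bar I\le y$.

\textbf{Step 2: The limit $k\to\infty$.} Let $0<\eps<\frac12\min\{x,y-x\}$. For $t\le\eps/(2\beta y)$ we have $\bar P\ge n+y-\eps/2$. For such $t$, as long as $\bar I\le y-\eps$, it follows that $\bar N\ge n+\eps/2$ and
\[
\dot{\bar I}\ge\frac{\beta x\eps}{2n}+kn\,h(\bar I).
\]
The integral over $(x,y-\eps)$ of the reciprocal of the right side tends to $0$, by dominated convergence. Thus $\bar I$ reaches $y-\eps$ at a time $t_k\to0$.

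Let $k>\beta y/\eps^2$. By~\eqref{eq:IP}, $\dot{\bar I}>0$ whenever $\bar I=y-\eps$ and $\bar N\ge\eps$. Since $\bar N$ is nonincreasing, at each $t\ge t_k$ either $\bar N<\eps$ or $\bar I\ge y-\eps$. The same argument applies to $I$ at the level $x-\eps$. Hence
\[
0\le\min\{x,P\}-I\le\eps,\qquad 0\le\min\{y,\bar P\}-\bar I\le\eps\qquad\text{for }t\ge t_k .
\]
As $\eps$ is arbitrary, the Gronwall Lemma shows that $P$ and $\bar P$ converge to the solutions of $\dot P=-\beta\min\{x,P\}$ and $\dot{\bar P}=-\beta\min\{y,\bar P\}$. Consequently, for every $t>0$,
\[
I(t)\to x\,\e^{-(\beta t-n/x)_+},\qquad\bar I(t)\to y\,\e^{-(\beta t-n/y)_+}.
\]
By dominated convergence these limits satisfy~\eqref{eq:burden} with $\chi\equiv1$.

\textbf{Step 3: Conclusion.} The choice $T=n/(\beta y)$ gives $\Phi(x)\le\Phi(y)$. Letting $x\to0$, we get $\Phi\ge0$. The choice $T=n/(\beta x)$ then gives
\[
\frac{\Phi(x)}x\le\frac{\Phi(y)}y+\frac\beta n\int_0^{n/(\beta x)}\Phi(y\e^{-\beta s})\dd s .
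\]
The last term vanishes as $n\to\infty$, because $\Phi(0)=0$.
\end{proof}

\subsection{Existence of the value}

Assume \Ha-\HF-\HG{} and \HI, and fix the initial datum. Fix $T>0$ and an integer $n\ge T$, and put $\delta=T/n$ and $t_k=k\delta$. Let
\[
\cF_T(u)=\int_0^T\e^{-\theta t}\bigl(\kappa I(t)+\ell_o(u(t))\bigr)\dd t .
\]
By~\eqref{eq:bounds}, $\cF_T\to\cF$ as $T\to\infty$, uniformly on $\cU$.

Given $u,v\in\cU$, we measure how much $u$ lags behind $v$ in opinion, and exceeds it in control cost, by
\[
\pi_k(y)=\bigl(X_v(t_k,y)-X_u(t_k,y)\bigr)_+,\qquad
c_k=\Bigl(\int_0^{t_k}\e^{-\theta t}\bigl(\ell_o(u)-\ell_o(v)\bigr)\dd t\Bigr)_+ .
\]
Consider the static game
\[
L^k(a)=c_k\e^{-\theta t_k}\ell_o(a)-\int_0^1\pi_k(y)\,g(X_u(t_k,y),a)\dd y .
\]
If $c_k>0$, it is a positive multiple of some $L_\mu$ with $\mu\ge0$. If $c_k=0$, it is a uniform limit of such multiples. By \HI{} its duality gap vanishes, so there is $(a_1^k,a_2^k)\in\cA$ with
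\begin{equation}\label{eq:saddle}
L^k(a_1^k,a_2)\le L^k(a_1,a_2^k)\qquad\text{for all }(a_1,a_2)\in\cA .
\end{equation}
We fix one such point for each function $L^k$. It then depends only on the restrictions of $u$ and $v$ to $[0,t_k]$.

\begin{lemma}\label{lem:tracking}
Suppose that $u_1=a_1^k$ and $v_2=a_2^k$ on $(t_k,t_{k+1})$ for $k=0,\dots,n-1$. Then $\cF_T(u)\le\cF_T(v)+C\sqrt\delta$, with $C$ independent of $u$, $v$ and $\delta$.
\end{lemma}

\begin{proof}
Let $D_k=\|\pi_k\|_{\LL2}^2+c_k^2$, and note that $\pi_k\le1$ and $c_k\le2\|\ell_o\|_\infty/\theta$. For $t\in[t_k,t_{k+1}]$, $a\in\cA$ and $y$ such that $\pi_k(y)>0$, assumption \HG{} gives
\begin{align*}
|g(X_u(t,y),a)-g(X_u(t_k,y),a)|&\le\gamma^2\delta,\\
|g(X_v(t,y),a)-g(X_u(t_k,y),a)|&\le\gamma\pi_k(y)+\gamma^2\delta .
\end{align*}
Apply the inequality $(x+h)_+^2\le x_+^2+2x_+h+h^2$ to both terms of $D_{k+1}$. The increments $h$ are $O(\delta)$, so
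\[
D_{k+1}\le(1+2\gamma\delta)D_k+2\int_{t_k}^{t_{k+1}}\bigl[L^k(u(t))-L^k(v(t))\bigr]\dd t+C\delta^2 .
\]
The integrand is nonpositive by~\eqref{eq:saddle}, and $D_0=0$. Hence $D_k\le C\delta$ for all $k\le n$. It follows that $c_n\le C\sqrt\delta$ and $\|(X_v-X_u)_+(t,\cdot)\|_{\LL2}\le C\sqrt\delta$ for all $t\in[0,T]$.

Since $f$ is nondecreasing and $\e^{-x}-\e^{-x'}\le(x'-x)_+$ for $x,x'\ge0$, on $[0,T]$ we have
\[
m_u(t)-m_v(t)\le\Lip(f)\int_0^t\!\!\int_0^1S_o\,(X_v-X_u)_+\dd y\dd s\le C\sqrt\delta=:\eta .
\]
We apply Theorem~\ref{th:comparison} to $m_u$ and $m_v+\eta\in\cM$, and then the Lipschitz dependence of~\eqref{eq:reduced} on $m$. For the prevalences $I_u$, $I_v$ of the two plays, this gives
\[
\int_0^T\e^{-\theta t}I_u\dd t\le\int_0^T\e^{-\theta t}I_v\dd t+C\eta .
\]
Together with the bound on $c_n$, this proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:value}}]
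Given $\eps>0$, choose $T$ and then $n$ such that $\sup_{\cU}|\cF-\cF_T|+C\sqrt\delta\le\eps$. On controls with a constant value $(b_1^k,b_2^k)$ on each $(t_k,t_{k+1})$, the cost $\cF_T$ is a continuous function on $\cA^n$. Define
\[
W^-=\max_{b_2^0}\min_{b_1^0}\cdots\max_{b_2^{n-1}}\min_{b_1^{n-1}}\cF_T,\qquad
W^+=\min_{b_1^0}\max_{b_2^0}\cdots\min_{b_1^{n-1}}\max_{b_2^{n-1}}\cF_T .
\]
Then $W^-\le W^+$.

\textbf{The first player.} Along with the real play $u$, this player builds an auxiliary play $v$. On $(t_k,t_{k+1})$ set $u_1=a_1^k$ and $v_2=a_2^k$, and let $v_1$ be an optimal constant reply in the game $W^-$, given $a_2^k$ and the earlier values of $v$. After time $T$ set $u_1=0$. This defines $\cS_1^*\in\Gamma$ of the form required in the statement. We have $\cF_T(v)\le W^-$, so Lemma~\ref{lem:tracking} yields
\begin{equation}\label{eq:guarantee}
\cF(\cS_1^*(u_2),u_2)\le W^-+\eps\qquad\text{for all }u_2\in\cU_2 .
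\end{equation}
Thus $V\le W^-+\eps$.

Now let $\cS_2\in\Delta$. The restriction of $u_1$ to $[0,t_k]$ determines $\cS_2(u_1)$ on $[0,t_k]$, and hence $\cS_1^*(\cS_2(u_1))$ on $(t_k,t_{k+1})$. By induction on $k$ there is $u_1\in\cU_1$ with $u_1=\cS_1^*(\cS_2(u_1))$. By~\eqref{eq:guarantee}, $\cF(u_1,\cS_2(u_1))\le W^-+\eps$. Thus also $U\le W^-+\eps$.

\textbf{The second player.} This time $v$ is the real play and $u$ is auxiliary. Set $v_2=a_2^k$ and $u_1=a_1^k$ on $(t_k,t_{k+1})$, let $u_2$ be an optimal constant reply in $W^+$, and set $v_2=0$ after $T$. Then $\cF_T(u)\ge W^+$, and Lemma~\ref{lem:tracking} gives $\cF(v)\ge W^+-\eps$ for every $v_1\in\cU_1$. As above, $U\ge W^+-\eps$ and $V\ge W^+-\eps$.

Both $U$ and $V$ lie in $[W^+-\eps,W^-+\eps]$, an interval of length at most $2\eps$. Hence $U=V$, and the two strategies are $2\eps$-optimal.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:example}}]
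For $\mu\ge0$ the function $L_\mu$ is continuous, convex in $a_1$ and concave in $a_2$, so $\cG(\mu)=0$ by the minimax theorem. The flux~\eqref{eq:example} is concave in $u_1$ and convex in $u_2$ because, for $r>0$,
\[
\frac{u_1-u_2}{r+u_1+u_2}=1-\frac{r+2u_2}{r+u_1+u_2}=-1+\frac{r+2u_1}{r+u_1+u_2}.
\]
For this flux and $h\in\Ck\infty([0,1])$ we have, up to a constant independent of $a$,
\[
-\int_0^1g(\xi,a)h(\xi)\dd\xi=(a_1-a_2)\,\psi_h(a_1+a_2),\qquad
\psi_h(s)=-\int_0^1\frac{\xi(1-\xi)h(\xi)}{1+\xi+s}\dd\xi .
\]
The functions $\psi_h$ are dense in $\Ck0([0,2])$. Indeed, if a signed measure $\nu$ on $[0,2]$ annihilates them, then $z\mapsto\int(z+s)^{-1}\dd\nu(s)$ vanishes on $(1,2)$, hence on $(0,\infty)$ by analyticity. Expanding at infinity, all moments of $\nu$ vanish, so $\nu=0$.

Let $K(a)=(a_1-a_2)\sin(4\pi(a_1+a_2))$. For each $a_1$, one of the intervals $(0,a_1)$ and $(a_1,1)$ has length at least $1/2$, and there $K(a_1,\cdot)$ takes both signs. By compactness $\min_{a_1}\max_{a_2}K>0$, and by antisymmetry $\max_{a_2}\min_{a_1}K<0$. If $\psi_h$ is close enough to $\sin(4\pi\,\cdot)$, we conclude that $\lim_{j\to\infty}j^{-1}\cG(jh\dd\xi)>0$.
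\end{proof}

\subsection{Necessity of the one-sided condition}

We now work under the hypotheses of Theorem~\ref{th:necessity}. We choose data for which the cost of the epidemic is decided within a short time. Opinions move little in that time, so the game is close to a continuum of static games. The population is taken large enough for these games to have a positive gap.

\subsubsection{Reduction to static games}

Since $f$ is Lipschitz and strictly increasing, $f'\ge0$ has positive integral over every interval. So every Dirac mass in $[0,1]$, and therefore every finite nonnegative measure, is a weak$^*$ limit of measures $f'\sigma\dd\xi$ with $0\not\equiv\sigma\in\Cc((0,1);\R^+)$. As \HI{} fails and $\cG$ is continuous, we can fix such a $\sigma$ with $\int_0^1\sigma=1$, and numbers $G_o>0$ and $0<w_1<w_2$, such that
\begin{equation}\label{eq:bad}
\cG(w\mu)\ge G_o\quad\text{for all }w\in[w_1,w_2],\qquad\text{where }\dd\mu=f'\sigma\dd\xi .
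\end{equation}
Put $B(a)=\int g(\xi,a)\dd\mu$, so that $L_{w\mu}=\ell_o-wB$. From now on $m_u$ denotes the profile of $\sigma$ under $u$, and
\[
m_*(t)=\int_0^1\sigma(y)\,\e^{-tf(y)}\dd y
\]
is the profile with frozen opinions. These functions and their derivatives are bounded by $1$.

\begin{lemma}\label{lem:expansion}
There is a bounded nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that for all $u\in\cU$ and $t\ge0$
\begin{equation}\label{eq:expansion}
\dot m_u(t)-\dot m_*(t)=-\int_0^tB(u(s))\dd s+r_u(t),\qquad|r_u(t)|\le t\,\omega(t).
\end{equation}
In particular $|m_u(t)-m_*(t)|\le Ct^2$, with $C$ independent of $u$.
\end{lemma}

\begin{proof}
Write $X=X_u(t,y)$. Then $|X-y|\le\min\{\gamma t,1\}$. Uniformly in $y$ and $u$, this implies
\begin{align*}
f(X)\exp\Bigl(-\int_0^tf(X_u(s,y))\dd s\Bigr)-f(y)\e^{-tf(y)}&=f(X)-f(y)+O(t\min\{t,1\}),\\
X-y&=\int_0^tg(y,u(s))\dd s+O(t\min\{t,1\}).
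\end{align*}
At a point $y$ where $f$ is differentiable, $|f(X)-f(y)-f'(y)(X-y)|\le\gamma t\,\omega_y(t)$, where
\[
\omega_y(t)=\sup\Bigl\{\Bigl|\frac{f(x)-f(y)}{x-y}-f'(y)\Bigr|:\ x\in[0,1],\ 0<|x-y|\le\gamma t\Bigr\}\le2\Lip(f).
\]
By dominated convergence, $\int_0^1\sigma(y)\omega_y(t)\dd y\to0$ as $t\to0$. Integrating the estimates above against $\sigma$ gives~\eqref{eq:expansion}.
\end{proof}

\begin{lemma}\label{lem:static}
Fix an initial datum. Let $w\in\Ck0(\R^+;\R^+)$, with $\e^{-\theta t}w$ integrable, and let $F_o\in\R$ and $\eta\ge0$ satisfy
\begin{equation}\label{eq:static}
\Bigl|\cF(u)-F_o-\int_0^\infty\e^{-\theta t}L_{w(t)\mu}(u(t))\dd t\Bigr|\le\eta\qquad\text{for all }u\in\cU .
\end{equation}
Then $U-V\ge\int_0^\infty\e^{-\theta t}\cG(w(t)\mu)\dd t-2\eta$.
\end{lemma}

\begin{proof}
The smallest minimizer $\phi(t,a_2)$ of $L_{w(t)\mu}(\cdot,a_2)$ is lower semicontinuous in $(t,a_2)$, hence Borel. So $\cS_1(u_2)(t)=\phi(t,u_2(t))$ defines an element of $\Gamma$, and
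\[
V\le F_o+\int_0^\infty\e^{-\theta t}\max_{a_2}\min_{a_1}L_{w(t)\mu}\dd t+\eta .
\]
In the same way, $U\ge F_o+\int_0^\infty\e^{-\theta t}\min_{a_1}\max_{a_2}L_{w(t)\mu}\dd t-\eta$.
\end{proof}

\subsubsection{Unbounded force of infection}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:necessity}, case (a)}]
\textbf{Step 1: Choice of the data.} Put $\Lambda=\Lip(\alpha)$ and $t_o=\beta^{-1}\log(3/2)$. There are arbitrarily large $I_o$ with $\alpha(2I_o/3)\ge\alpha(I_o)/2$. Otherwise $\alpha((3/2)^kx)\ge2^k\alpha(x)>0$ for some $x$ and all $k$, which contradicts \Ha. We let $I_o\to\infty$ along such values, with $\alpha$ nondecreasing on $[2I_o/3,\infty)$. Then $\lambda:=\alpha(I_o)\to\infty$. Take $S_o=c\lambda\sigma$, where $c>0$ is fixed so large that
\begin{equation}\label{eq:c}
\frac{\kappa\,\e^{-\theta t_o}}{(\beta+\theta)\Lambda}\log\Bigl(1+\frac{\Lambda c}2\Bigr)\ge w_2 .
\end{equation}
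Below, constants are independent of $\lambda$ and $u$, and remainders are uniform in $u$.

Let $(I_u,E_u)$ and $(I_*,E_*)$ solve~\eqref{eq:reduced} with data $(c\lambda m_u,I_o)$ and $(c\lambda m_*,I_o)$. By~\eqref{eq:bounds}, both satisfy $2I_o/3\le I\le I_o+c\lambda(1-E)$ on $[0,t_o]$. Therefore both satisfy
\begin{equation}\label{eq:alpha}
\frac\lambda2\le\alpha(I)\le\lambda\bigl(1+\Lambda c(1-E)\bigr)\ \text{ on }[0,t_o],
\qquad E(t)\le\e^{-\lambda\min\{t,t_o\}/2}\ \text{ on }\R^+ .
\end{equation}

\textbf{Step 2: The controls hardly affect $E$.} Let $Q(t)=\lambda^{-1}\max_{[0,t]}|I_u-I_*|$. For $t\le t_o$, \eqref{eq:alpha} gives
\begin{equation}\label{eq:dE}
|E_u-E_*|(t)\le\e^{-\lambda t/2}\int_0^t|\alpha(I_u)-\alpha(I_*)|\dd s\le\Lambda\lambda t\,\e^{-\lambda t/2}Q(t).
\end{equation}
The function $j=(I_u-I_*)/\lambda$ vanishes at $0$ and solves
\[
\frac{\mathrm dj}{\mathrm dt}+\beta j=c\bigl[(\alpha(I_u)-\alpha(I_*))m_uE_u+\alpha(I_*)(m_u-m_*)E_u+\alpha(I_*)m_*(E_u-E_*)\bigr].
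\]
By~\eqref{eq:alpha}, \eqref{eq:dE} and Lemma~\ref{lem:expansion},
\[
Q(t)\le C\int_0^t\lambda\e^{-\lambda s/2}\bigl[(1+\lambda s)Q(s)+s^2\bigr]\dd s\qquad\text{for }t\le t_o .
\]
We have $\int_0^\infty\lambda\e^{-\lambda s/2}(1+\lambda s)\dd s=6$ and $\int_0^\infty\lambda\e^{-\lambda s/2}s^2\dd s=16\lambda^{-2}$. So the Gronwall Lemma gives $Q(t_o)\le C\lambda^{-2}$. Using~\eqref{eq:dE} before $t_o$ and~\eqref{eq:alpha} after $t_o$, we obtain
\begin{equation}\label{eq:dE2}
\int_0^\infty\e^{-\theta t}|E_u-E_*|\dd t\le C\lambda^{-3}.
\end{equation}

\textbf{Step 3: Expansion of the cost.} Put $K=\kappa c/(\beta+\theta)$ and $F_o=\kappa\cJ(c\lambda m_*,I_o)$. By the last expression in~\eqref{eq:J},
\begin{multline*}
\kappa\cJ(c\lambda m_u,I_o)-F_o\\
=K\lambda\int_0^\infty\e^{-\theta t}\bigl[(\dot m_u-\dot m_*)E_*-\theta(m_u-m_*)E_*+(\dot m_u-\theta m_u)(E_u-E_*)\bigr]\dd t .
\end{multline*}
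The second and third terms contribute $O(\lambda^{-2})$, by Lemma~\ref{lem:expansion}, \eqref{eq:alpha} and~\eqref{eq:dE2}. We insert~\eqref{eq:expansion} in the first term. The contribution of $r_u$ is at most
\[
\frac K\lambda\int_0^\infty s\,\omega(s/\lambda)\,\e^{-s/2}\dd s+O(\lambda\e^{-\lambda t_o/2})=o(\lambda^{-1}).
\]
By the Fubini Theorem, \eqref{eq:static} holds with $\eta=o(\lambda^{-1})$ and
\[
w(s)=K\lambda\int_s^\infty\e^{-\theta(t-s)}E_*(t)\dd t .
\]

\textbf{Step 4: The weight crosses $[w_1,w_2]$.} For large $\lambda$, \eqref{eq:alpha} gives $E_*(t_o)\le1/2$ and $w(t_o)\le K\lambda\theta^{-1}\e^{-\lambda t_o/2}\le w_1$. On $[0,t_o]$ we have $E_*=-\dot E_*/\alpha(I_*)$, so~\eqref{eq:alpha} and~\eqref{eq:c} yield
\[
w(0)\ge K\e^{-\theta t_o}\int_0^{t_o}\frac{-\dot E_*}{1+\Lambda c(1-E_*)}\dd t
\ge\frac{K\e^{-\theta t_o}}{\Lambda c}\log\Bigl(1+\frac{\Lambda c}2\Bigr)\ge w_2 .
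\]
Moreover $\dot w=\theta w-K\lambda E_*\ge-K\lambda$. Hence $w\in[w_1,w_2]$ on a subinterval of $[0,t_o]$ of length at least $(w_2-w_1)/(K\lambda)$. Since $\cG\ge0$, Lemma~\ref{lem:static} and~\eqref{eq:bad} give
\[
U-V\ge\frac{G_o\,\e^{-\theta t_o}(w_2-w_1)}{K\lambda}-o(\lambda^{-1}),
\]
which is positive for large $\lambda$.
\end{proof}

\subsubsection{Bounded force of infection}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:necessity}, case (b)}]
Let $\alpha_\infty=\lim_{I\to\infty}\alpha(I)$, which is zero if $\rho>0$. For $\theta>\rho\beta$ and large $I_o$, put
\[
\nu=\theta+\alpha_\infty-\rho\beta,\qquad w_o=\frac{w_1+w_2}2,\qquad
c=\frac{(\beta+\theta)\,w_o\,\nu^2}{\kappa},\qquad S_o=\frac{c\,\sigma}{\alpha(I_o)} .
\]

\textbf{Step 1: The limit $I_o\to\infty$ at fixed $\theta$.} The function $x^\rho\alpha(x)$ is bounded on $\R^+$, and $I(t)\ge I_o\e^{-\beta t}$. So for large $I_o$ and all $u\in\cU$,
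\begin{equation}\label{eq:dom}
\frac{\alpha(I(t))}{\alpha(I_o)}\le C\e^{\rho\beta t},\qquad\text{and hence}\qquad
0\le\dot I+\beta I\le Cc\,\e^{\rho\beta t}.
\end{equation}
It follows that $I(t)/I_o\to\e^{-\beta t}$, and then that $\alpha(I(t))/\alpha(I_o)\to\e^{\rho\beta t}$ and $E(t)\to\e^{-\alpha_\infty t}$. These limits are uniform in $u$ and locally uniform in $t$. We use the first expression in~\eqref{eq:J}, whose tail is controlled by~\eqref{eq:dom} because $\theta>\rho\beta$. It shows that $I_o$ can be fixed so large that
\[
\Bigl|\kappa\,\cJ\Bigl(\frac{c\,m_u}{\alpha(I_o)},I_o\Bigr)-\frac{\kappa I_o}{\beta+\theta}-w_o\nu^2\int_0^\infty\e^{-\nu t}m_u\dd t\Bigr|\le\theta^{-2}\qquad\text{for all }u\in\cU .
\]

\textbf{Step 2: The limit $\theta\to\infty$.} By~\eqref{eq:expansion} and two integrations by parts,
\[
\nu^2\int_0^\infty\e^{-\nu t}(m_u-m_*)\dd t=-\int_0^\infty\e^{-\nu t}B(u(t))\dd t+\nu\int_0^\infty\e^{-\nu t}r_u\dd t .
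\]
The last term is bounded by $\nu^{-1}\int_0^\infty s\,\omega(s/\nu)\e^{-s}\dd s=o(\theta^{-1})$. Thus~\eqref{eq:static} holds, for a suitable $F_o$, with $\eta=o(\theta^{-1})$ and $w(t)=w_o\e^{(\rho\beta-\alpha_\infty)t}$. This weight does not depend on $\theta$, and it stays in $[w_1,w_2]$ on some interval $[0,t_1]$ with $t_1>0$. By Lemma~\ref{lem:static} and~\eqref{eq:bad},
\[
U-V\ge G_o\,\frac{1-\e^{-\theta t_1}}\theta-o(\theta^{-1}),
\]
which is positive for all large $\theta$.
\end{proof}

\end{document}
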